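# Reweighted Orthogonal Bootstrap: Minimax Optimal Simulation of Input Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

With $n$ data points and $B$ replications, Orthogonal Bootstrap has simulation error $O_p(n^{-2}B^{-1})$ for debiasing and $O_p(n^{-3}B^{-1})$ for variance estimation, provided the functional has a Lipschitz gradient in a kernel mean embedding. We show that neither rate is optimal. Reweighting the same replications keeps the estimators exactly unbiased for the ideal bootstrap. At every polynomial budget it reduces both bounds by a factor $\log^3B$, under weaker assumptions. A matching lower bound shows that no adaptive randomized procedure does better in the worst case. The gain becomes a power of $n$ if the feature space is finite-dimensional or the functional has a Lipschitz Hessian.

## 1. Introduction

A bootstrap computation replaces an expectation over all resamples by an average over $B$ of them. The conditional variance of the result is its *simulation error*. Since each replication may require refitting a model, one wants the smallest simulation error that $B$ evaluations allow.

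Liu, Blanchet, Ying and Lu (2024) study functionals whose gradient is Lipschitz in kernel Maximum Mean Discrepancy. Their Orthogonal Bootstrap treats the influence-function term exactly and simulates the remainder. For $B\ge cn^\alpha$, their two main theorems give simulation error $O_p(n^{-2-\alpha})$ for debiasing and $O_p(n^{-3-\alpha})$ for variance estimation.

That analysis uses the Lipschitz condition to show that the remainder is small. The condition also makes the remainder a smooth function of the resample. We use this smoothness to approximate the remainder by orthogonal polynomials of the resampling law, which then serve as control variates. The resulting method, **Reweighted Orthogonal Bootstrap**, attains the minimax simulation error for both tasks.

### 1.1 Related Work

The closest work is Liu et al. (2024), whose setting and decomposition we adopt. Linear control variates for the bootstrap go back at least to Davison, Hinkley and Schechtman (1986); see also Efron (1990). For smooth functions of means, Hall (1989) showed that linear approximation, centring and balanced resampling all simulate the bias with error of order $n^{-2}B^{-1}$.

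Portier and Segers (2019) study growing families of control variates. Leluc et al. (2023) use leave-one-out fits to obtain unbiased rules whose weights do not depend on the integrand. Our weights use both ideas. The polynomials are the multivariate Krawtchouk polynomials of Griffiths (1971); see Diaconis and Griffiths (2014).

Dereich, Müller-Gronbach and Ritter (2006) obtain logarithmic gains over Monte Carlo for Lipschitz functionals in infinite dimension. Adcock, Griebel and Maier (2024, 2026) study Hermite approximation under Gaussian measures, ordering multi-indices by $\sum_j\beta_j/\lambda_j$. We combine that weight with a second one to exploit a Lipschitz *gradient*, and we work directly with the discrete resampling law.

Our lower bound builds on the random-sign method of Bakhvalov (1959). The usual construction has disjoint bumps. To reach the sharp exponent, we let about $\log B$ bumps overlap while keeping the curvature of their sum bounded.

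### 1.2 Contribution

For $B\asymp n^\alpha$ with $\alpha>0$, the simulation errors compare as follows.

| | Debiasing | Variance estimation |
|---|---|---|
| Liu et al. (2024) | $n^{-2-\alpha}$ | $n^{-3-\alpha}$ |
| This paper | $n^{-2-\alpha}/\log^3n$ | $n^{-3-\alpha}/\log^3n$ |
| Minimax lower bound (this paper) | $n^{-2-\alpha}/\log^3n$ | $n^{-3-\alpha}/\log^3n$ |

- The upper bounds come from finite-sample inequalities with absolute constants. They need $1+\varepsilon$ moments of the kernel instead of four.
- The same estimator adapts to easier problems. It gains $\log^{2a+1}n$ when the kernel eigenvalues decay like $j^{-a}$, which is again optimal. It gains a power of $n$ in finite dimension or under a Lipschitz Hessian.
- The lower bounds hold even if every evaluation also returns all existing derivatives.

### 1.3 Organization of the Paper

Section 2 constructs the weights and treats debiasing. Section 3 treats variance estimation, and Section 4 gives the lower bounds. Full proofs are in the appendix.

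### 1.4 Notation

There are $m$ independent inputs $F_1,\dots,F_m$, each with $n\ge2$ i.i.d. observations $X_{i,1},\dots,X_{i,n}$. We write $\hat F$ for the tuple of empirical distributions and $\hat F^b$ for its $b$-th resample, where $b\le B$ and $B\ge2$. Put $\hat\phi=\phi(\hat F)$ and $\hat\phi^b=\phi(\hat F^b)$. The operators $\mathbb E_*$ and $\operatorname{Var}_*$ are conditional on the data. For a multi-index $\beta$, let $|\beta|=\sum_j\beta_j$, and let $\mathbf 1_j$ be the $j$-th unit multi-index. In finite-sample bounds, $c$ and $C$ are positive absolute constants that may change from line to line.

## 2. Debiasing via Reweighted Orthogonal Bootstrap

Let $k_i$ be measurable kernels with separable reproducing kernel Hilbert spaces $\mathcal H_i$, and let $\mathcal H=\bigoplus_i\mathcal H_i$. The performance measure is
$$\phi(F)=h(\mu(F)),\qquad \mu(F)=\Big(\int k_i(x,\cdot)\,dF_i(x)\Big)_{i\le m}.$$
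With $\hat\mu=\mu(\hat F)$ and $g=\nabla h(\hat\mu)$, decompose
$$\hat\phi^b=\hat\phi+\mathcal I^b+R^b,\qquad \mathcal I^b=\langle g,\mu(\hat F^b)-\hat\mu\rangle .$$
Here $\mathcal I^b$ is the influence-function term, and $\mathbb E_*\mathcal I^b=0$. Orthogonal Bootstrap estimates the debiased value $2\hat\phi-\mathbb E_*\hat\phi^b$ by $\hat\phi-B^{-1}\sum_bR^b$. We replace this average by a weighted one.

**The spectrum.** A resample is a sequence $\mathbf A=(A_1,\dots,A_n)$ of independent copies of a uniform element $A$ of $\{1,\dots,n\}^m$. Define
$$\xi(A)=\big(k_i(X_{i,A(i)},\cdot)\big)_{i\le m}-\hat\mu,\qquad Z(\mathbf A)=n^{-1/2}\sum_{t=1}^n\xi(A_t).$$
Thus $\mu(\hat F^b)=\hat\mu+Z(\mathbf A^b)/\sqrt n$. Let $\Sigma=\mathbb E_*\,\xi\otimes\xi$ have nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, orthonormal eigenvectors $v_j$, and trace $\tau$. If $\tau=0$ there is nothing to simulate, so assume $\tau>0$. The scores
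$$e_j(A)=\langle\xi(A),v_j\rangle/\sqrt{\lambda_j}$$
are centred and orthonormal. They can be computed from the centred Gram matrices.

**The polynomials.** For $|\beta|\le n$, let
$$\psi_\beta(\mathbf A)=\binom n\beta^{-1/2}[x^\beta]\prod_{t=1}^n\Big(1+\sum_jx_je_j(A_t)\Big),\qquad \binom n\beta=\frac{n!}{(n-|\beta|)!\prod_j\beta_j!},\tag{1}$$
where $[x^\beta]$ extracts a coefficient. These functions are orthonormal under resampling.

**The index set.** Put $\ell=\frac18\log B$ and $J=\min(p,\lfloor e^\ell\rfloor)$. Let $\theta>0$ be the unique solution of
$$\sum_{j=1}^p\log(1+\lambda_j/\theta)=\ell .\tag{2}$$
Set $\omega_j=\theta/\lambda_j$ and $\bar\omega_j=\min(1,\omega_j)$. Let $W(\beta)=\sum_j\beta_j\omega_j$ and $\bar W(\beta)=\sum_j\beta_j\bar\omega_j$. Define
$$\Gamma=\{\beta\in\mathbb N_0^J:\ W(\beta)\bar W(\beta)\le\ell^2\ \text{ or }\ |\beta|\le2\},$$
$$\Lambda=\{\beta+\mathbf 1_j:\ \beta\in\Gamma,\ |\beta|<n,\ j\le J\},\qquad K(\mathbf A,\mathbf A')=\sum_{\gamma\in\Lambda}\psi_\gamma(\mathbf A)\psi_\gamma(\mathbf A').$$

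> **Algorithm 1 (Debiasing).**
>
> 1. Draw ordinary bootstrap resamples $\mathbf A^1,\dots,\mathbf A^B$ and compute $R^1,\dots,R^B$.
> 2. Compute
> $$w_b=1-\frac{\mathbb 1\{\|Z(\mathbf A^b)\|\le\sqrt\tau\log B\}}{B-1}\sum_{b'\ne b}K(\mathbf A^b,\mathbf A^{b'}).$$
> 3. Return $X_{rw}=\hat\phi-B^{-1}\sum_bw_bR^b$.

The weights do not involve $h$. Since $\Lambda\cup\{0\}$ is downward closed, the coefficients needed in (1) can be updated one factor at a time. This takes $O(nJ|\Lambda|)$ operations per resample, and $|\Lambda|\le5B^{3/4}$ by Lemma B.4.

### 2.1 Provable Improvement of Reweighted Orthogonal Bootstrap

**Assumption 2.1.** For some $\varepsilon\in(0,1]$ and every $i$, $\mathbb E\,k_i(X_{i,1},X_{i,1})^{1+\varepsilon}<\infty$.

**Assumption 2.2.** The functional $h:\mathcal H\to\mathbb R$ is Fréchet differentiable and $\nabla h$ is $L$-Lipschitz, with $L>0$.

Both follow from the assumptions of Liu et al. (2024), who require fourth moments of the kernels and an additional condition on the fourth power of the derivative. Define
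$$\eta=\frac1\tau\Big(\frac{\mathbb E_*\|\xi\|^4}{n}\Big)^{1/2},\qquad \rho=\frac{\theta^2}{\log B}+\tau^2\big(\eta+B^{-1/8}\big).$$
Each observation has mass $1/n$, so $\|\xi\|^2\le n\tau$ and $\eta\le1$. Equation (2) gives $\theta\le\tau/\ell$. Hence
$$\rho\le C\tau^2(\log^{-3}B+\eta).\tag{3}$$

**Theorem 2.3.** *Under Assumption 2.2, for every data set and every $B\ge2$,*
$$\mathbb E_*X_{rw}=2\hat\phi-\mathbb E_*\hat\phi^b,\qquad \operatorname{Var}_*X_{rw}\le\frac{CL^2\rho}{n^2B}.$$
*If $h$ also has an $L_2$-Lipschitz Hessian, then $\rho$ may be replaced by*
$$\rho'=\tau^2\Big(\eta^2+B^{-1/8}+\frac{L_2^2\tau}{L^2n}\Big).$$

**Corollary 2.4.** *Let Assumptions 2.1 and 2.2 hold, and let $B\ge cn^\alpha$ with $\alpha>0$. Then $\operatorname{Var}_*X_{rw}=O_p(n^{-2-\alpha}\delta_n)$, where one may take:*

1. *$\delta_n=\log^{-3}n$, with no further condition;*
2. *$\delta_n=\log^{-2a-1}n$, if the population covariance operator of the features has eigenvalues $O(j^{-a})$ with $a>1$;*
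3. *$\delta_n=n^{-\min\{\alpha/(4D),\ \alpha/8,\ \varepsilon/(1+\varepsilon)\}}$, if $\dim\mathcal H=D<\infty$;*
4. *$\delta_n=n^{-\min\{\alpha/8,\ 2\varepsilon/(1+\varepsilon)\}}$, if $h$ has a Lipschitz Hessian.*

The proofs are in Appendices B.1–B.3.

**Idea of the proof.** Correlating the remainder with $e_j(A_n)$ lowers its polynomial index by $\mathbf 1_j$. Up to a small error, it also differentiates the remainder in direction $v_j$. Doing this twice bounds a sum of squared coefficients weighted essentially by $W\bar W$. Few indices have small weight, so their coefficients can be learned from the replications.

**Remark 2.5.** The gain requires a new estimator. For $\phi(F)=(\mathbb E_FX)^2$, we have $R^b=(\bar X^b-\bar X)^2$, and Orthogonal Bootstrap has simulation error at least $2(1-1/n)\hat\sigma^4/(n^2B)$, where $\hat\sigma^2$ is the empirical variance. For bounded $B$, Theorem 2.3 recovers the order obtained by Liu et al., since $\rho\le C\tau^2$.

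## 3. Variance Estimation via Reweighted Orthogonal Bootstrap

As in Liu et al. (2024), write
$$\operatorname{Var}_*\hat\phi^b=\operatorname{Var}_*\mathcal I^b+2\,\mathbb E_*[\mathcal I^bR^b]+\operatorname{Var}_*R^b.\tag{4}$$
The first term equals the Infinitesimal Jackknife variance $\langle\Sigma g,g\rangle/n$. The cross term accounts for the leading simulation error, so we apply the weights there.

> **Algorithm 2 (Variance estimation).** With the resamples and weights of Algorithm 1, and $\bar R=B^{-1}\sum_bR^b$, return
> $$V_{rw}=\frac{\langle\Sigma g,g\rangle}n+\frac2B\sum_bw_b\mathcal I^bR^b+\frac1{B-1}\sum_b(R^b-\bar R)^2.$$

**Theorem 3.1.** *Under Assumption 2.2, for every data set and every $B\ge2$,*
$$\mathbb E_*V_{rw}=\operatorname{Var}_*\hat\phi^b,\qquad \operatorname{Var}_*V_{rw}\le\frac{CL^2\|g\|^2\tau\rho}{n^3B}+\frac{CL^4\tau^4}{n^4B}.$$
*Under a Lipschitz Hessian, $\rho$ may be replaced by $\rho'$. In each case of Corollary 2.4, $\operatorname{Var}_*V_{rw}=O_p(n^{-3-\alpha}\delta_n)$.*

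**Remark 3.2.** If a nonnegative output is required, one can use $\max(V_{rw},0)$. Its conditional mean squared error satisfies the same bound.

## 4. Optimality of Reweighted Orthogonal Bootstrap

Fix the kernels and the data. Let $\mathcal C(L,G)$ be the class of functionals satisfying Assumption 2.2 and $\|\nabla h(\hat\mu)\|\le G$.

A *procedure* makes at most $B$ queries at arbitrary points of $\mathcal H$. It may be adaptive, randomized and biased. A query at $x$ returns the germ of $h$ at $x$, which determines $h(x)$ and every derivative existing there. The germ at $\hat\mu$ is free. The minimax errors are
$$\mathfrak M=\inf_X\sup_{h\in\mathcal C(L,G)}\mathbb E_*\big(X-\mathbb E_*\hat\phi^b\big)^2,\qquad \mathfrak V=\inf_X\sup_{h\in\mathcal C(L,G)}\mathbb E_*\big(X-\operatorname{Var}_*\hat\phi^b\big)^2,$$
where $X$ ranges over the outputs of procedures.

**Theorem 4.1.** *There is an absolute constant $K_0$ with the following property. Let $d=\lceil K_0\log B\rceil$ and $\Delta=\max_A\|\xi(A)\|$. Suppose $d\le p$ and*
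$$500\,d\,\Delta\,(1+\log n)\le\sqrt{n\lambda_d}.\tag{5}$$
*Then*
$$\mathfrak M\ge\frac{cL^2\lambda_d^2}{n^2B\log B}.$$
*If also $L\lambda_d\le G\sqrt{n\lambda_1}$, then*
$$\mathfrak V\ge\frac{cL^2G^2\lambda_1\lambda_d^2}{n^3B\log B}.$$

**Corollary 4.2.** *Let $m=1$ and $L=G=1$.*

1. *For all sufficiently large $n$, uniformly in $2\le B\le\exp(n^{1/6})$,*
$$\sup\mathfrak M\asymp\frac1{n^2B\log^3B},\qquad \sup\mathfrak V\asymp\frac1{n^3B\log^3B}.$$
*The suprema are over kernels with $k(x,x)\le1$ and data sets of size $n$.*
2. *Fix a bounded kernel and a distribution whose feature covariance has eigenvalues $\asymp j^{-a}$, with $a>1$. For $B=\lceil n^\alpha\rceil$ and $\alpha>0$,*
$$\mathfrak M=\Theta_p\big(n^{-2-\alpha}\log^{-2a-1}n\big),\qquad \mathfrak V=\Theta_p\big(n^{-3-\alpha}\log^{-2a-1}n\big).$$

*Algorithms 1 and 2 attain these orders.*

**Remark 4.3.** The hard instances for part 1 use the kernel $\mathbb 1\{x=y\}$ on a finite set. They therefore also satisfy the stronger assumptions of Liu et al. (2024).

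## 5. Conclusion and Discussion

For functionals with a Lipschitz gradient, the best possible worst-case gain over the Orthogonal Bootstrap rates is of order $\log^3B$ at polynomial budgets. One set of weights attains it for both debiasing and variance estimation.

These results measure cost by evaluations of the functional. Unlike Orthogonal Bootstrap, the method needs the kernels explicitly and incurs polynomial overhead for the weights. The lower bounds are minimax statements, so the hard functional may depend on the data and on $B$. We have not optimized the constants or tested performance at small budgets.

## References

- Adcock, B., Griebel, M. and Maier, G. (2024). The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.
- Adcock, B., Griebel, M. and Maier, G. (2026). Near-optimal learning of Gaussian Sobolev operators. arXiv:2607.11921.
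- Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *J. Complexity* 31 (2015).
- Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.
- Davison, A. C., Hinkley, D. V. and Schechtman, E. (1986). Efficient bootstrap simulation. *Biometrika* 73.
- Dereich, S., Müller-Gronbach, T. and Ritter, K. (2006). Infinite-dimensional quadrature and quantization. arXiv:math/0601240.
- Diaconis, P. and Griffiths, R. (2014). An introduction to multivariate Krawtchouk polynomials and their applications. *J. Statist. Plann. Inference* 154.
- Efron, B. (1990). More efficient bootstrap computations. *J. Amer. Statist. Assoc.* 85.
- Griffiths, R. C. (1971). Orthogonal polynomials on the multinomial distribution. *Austral. J. Statist.* 13.
- Hall, P. (1989). On efficient bootstrap simulation. *Biometrika* 76.
- Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.* 55.
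- Leluc, R., Portier, F., Segers, J. and Zhuman, A. (2023). Speeding up Monte Carlo integration: control neighbors for optimal convergence. arXiv:2305.06151.
- Liu, K., Blanchet, J., Ying, L. and Lu, Y. (2024). Orthogonal Bootstrap: efficient simulation of input uncertainty. *ICML*. arXiv:2404.19145.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* 56.
- Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* 170.

## Organization of the Appendix

Appendix A states the external results we use and describes the polynomial basis. Appendices B.1–B.3 prove the upper bounds, and B.4–B.5 prove the lower bounds. Expectations are conditional on the data except where we discuss orders in probability.

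## A. Preliminaries

### A.1 Results from the Literature

**(F1) Bernstein's inequality** (Pinelis, 1994). Let $Y_t$ be independent centred vectors in a separable Hilbert space, with $\|Y_t\|\le1$ and $\sum_t\mathbb E\|Y_t\|^2\le1$. Then
$$\mathbb P\Big(\Big\|\sum_tY_t\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2+2x/3}\Big)\le Ce^{-x}\qquad(x\ge0).$$

**(F2) Regularization** (Lasry and Lions, 1986). Let $u$ be a bounded $1$-Lipschitz real function on a Hilbert space, and let $\delta>0$. There is a $1$-Lipschitz $C^1$ function $\tilde u$ with $|u-\tilde u|\le\delta$ whose gradient is $C/\delta$-Lipschitz.

**(F3) Spherical caps** (Ball, 1997, Lemma 2.2). If $u$ is uniform on the unit sphere of $\mathbb R^d$ and $e$ is a unit vector, then $\mathbb P(\langle u,e\rangle\ge x)\le e^{-dx^2/2}$ for $x\ge0$.

**(F4) Gaussian coupling** (Zhai, 2018, Theorem 1.1). Let $Y$ be $n^{-1/2}$ times a sum of $n$ i.i.d. centred vectors in $\mathbb R^d$ with covariance $I_d$ and norm at most $\Delta_0$. Then the quadratic Wasserstein distance satisfies
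$$\mathcal W_2\big(Y,N(0,I_d)\big)\le5\sqrt d\,\Delta_0(1+\log n)/\sqrt n .$$

### A.2 Expansion under the Resampling Law

Complete $e_0=1,e_1,\dots,e_p$ to an orthonormal basis of the functions of $A$. For $j>p$, put $\lambda_j=0$, $v_j=0$ and $\omega_j=\infty$, with $0\cdot\infty=0$. Since $\xi=\sum_{j\le p}\sqrt{\lambda_j}e_jv_j$, we have $\mathbb E[\xi e_j]=\sqrt{\lambda_j}v_j$ for all $j\ge1$.

The products $\prod_{t\le q}e_{j_t}(A_t)$ form an orthonormal basis of the functions of $(A_1,\dots,A_q)$. Exactly $\binom q\beta$ of them contain each $e_j$, $j\ge1$, with multiplicity $\beta_j$. Their normalized sum is (1) with $q$ in place of $n$. These sums therefore form an orthonormal basis of the *symmetric* functions. A symmetric $U$ has coefficients
$$\widehat U(\beta)=\binom q\beta^{1/2}\,\mathbb E\Big[U\prod_{t\le q}e_{j_t}(A_t)\Big],$$
computed with any one of those products.

For $j\ge1$, define the symmetric function
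$$D_jU=\sqrt q\;\mathbb E[\,Ue_j(A_q)\mid A_1,\dots,A_{q-1}].$$
The identity $\binom q{\beta+\mathbf 1_j}=\frac q{\beta_j+1}\binom{q-1}\beta$ gives
$$\widehat{D_jU}(\beta)=\sqrt{\beta_j+1}\;\widehat U(\beta+\mathbf 1_j),\qquad \mathbb E(D_jU)^2=\sum_\gamma\gamma_j\widehat U(\gamma)^2.\tag{6}$$

## B. Proof of Main Results

In B.1 and B.2 we rescale $\xi$ so that $\tau=1$. This replaces $\theta$ by $\theta/\tau$ and leaves $\eta$, $\Lambda$ and the weights unchanged. Put $Z_q=n^{-1/2}\sum_{t\le q}\xi(A_t)$. Its summands have norm at most one. By (F1), each fixed moment of $\|Z_q\|$ is bounded uniformly in $q\le n$.

For a real- or $\mathcal H$-valued map $u$ on $\mathcal H$, let $[u]$ be the least $M$ such that, for every $s\ge1$, the map $u$ is bounded by $Ms^2$ and is $Ms^2$-Lipschitz on $\{\|z\|\le s\}$. Write $\partial_jf=\langle\nabla f,v_j\rangle$.

### B.1 Approximation of the Orthogonal Part

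**Lemma B.1.** *If $[\nabla f]\le M$ and $1\le q\le n$, then*
$$D_j\big(f(Z_q)\big)=\sqrt{q\lambda_j/n}\;\partial_jf(Z_{q-1})+r_j,\qquad \sum_{j\ge1}\mathbb Er_j^2\le CM^2\eta^2.$$

*Proof.* Taylor's formula gives
$$f(Z_q)=f(Z_{q-1})+n^{-1/2}\langle\nabla f(Z_{q-1}),\xi(A_q)\rangle+\zeta,$$
where $|\zeta|\le\frac M{2n}(1+\|Z_{q-1}\|)^2\|\xi(A_q)\|^2$. Multiply by $\sqrt q\,e_j(A_q)$ and integrate over $A_q$. The first term vanishes, and the second gives the stated main term. By Bessel's inequality and independence,
$$\sum_j\mathbb Er_j^2\le q\,\mathbb E\zeta^2\le CM^2\,\mathbb E\|\xi\|^4/n.\qquad\square$$

**Lemma B.2.** *Let $u$ be real-valued with $[u]\le1$, and let $U=u(Z_{n-1})$. For every $S>0$,*
$$\sum_\beta\min(W(\beta),S)\,\widehat U(\beta)^2\le C(\theta+S\eta).$$

*Proof.* Let $\varpi(z)=1+\|z\|^2$. Each of $|u(z)|$, $\|\nabla\varpi(z)\|$ and the local Lipschitz constant of $u$ at $z$ is at most $\varpi(z)$. Hence $u/\varpi$ is bounded by $1$ and is $2$-Lipschitz. Regularize it by (F2) and multiply by $\varpi$. For $0<\delta\le1$, this gives $u_\delta$ with
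$$|u-u_\delta|\le2\delta\varpi,\qquad \|\nabla u_\delta\|\le C\varpi,\qquad [\nabla u_\delta]\le C/\delta.$$
Put $U_\delta=u_\delta(Z_{n-1})$. We have $\min(W(\beta),S)\le\sum_j\beta_j\min(\omega_j,S)$. Thus (6) and Lemma B.1 give
$$\begin{aligned}\sum_\beta\min(W(\beta),S)\,\widehat{U_\delta}(\beta)^2&\le\sum_j\min(\omega_j,S)\,\mathbb E(D_jU_\delta)^2\\&\le2\theta\,\mathbb E\|\nabla u_\delta(Z_{n-2})\|^2+CS\eta^2/\delta^2\\&\le C(\theta+S\eta^2/\delta^2).\end{aligned}$$
The corresponding sum for $U-U_\delta$ is at most $S\,\mathbb E(U-U_\delta)^2\le CS\delta^2$. Take $\delta=\sqrt\eta$. $\square$

For a symmetric function $U$ of a resample, let $\mathcal T(U)=\sum_{\gamma\notin\Lambda\cup\{0\}}\widehat U(\gamma)^2$.

**Proposition B.3.** *If $[\nabla f]\le1$ and $U=f(Z_n)$, then*
$$\mathcal T(U)\le C\big(\theta^2/\ell+\eta+B^{-1/8}\big).$$
*If $f$ is also a polynomial of degree at most three, then $\mathcal T(U)\le C(\eta^2+B^{-1/8})$.*

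*Proof.* Split $\mathcal T(U)=\mathcal T_1+\mathcal T_2$, where $\mathcal T_1$ collects the indices with $\gamma_j>0$ for some $j>J$. Since $\lambda_j\le1/j$, we have $\lambda_{J+1}\le e^{-\ell}$. By (6) and Lemma B.1,
$$\mathcal T_1\le\sum_{j>J}\mathbb E(D_jU)^2\le2\lambda_{J+1}\mathbb E\|\nabla f(Z_{n-1})\|^2+C\eta^2\le C(B^{-1/8}+\eta^2).$$

If $f$ is a polynomial of degree at most three, then $U$ is a sum of functions of at most three of the $A_t$. Its coefficients with $|\gamma|>3$ vanish. Hence $\mathcal T_2=0$ by the definition of $\Lambda$, which proves the second claim.

In general, take an index $\gamma$ occurring in $\mathcal T_2$. Let $j^*$ be the largest element of its support and put $\beta=\gamma-\mathbf 1_{j^*}$. Then $\beta\notin\Gamma$, so $W(\beta)\bar W(\beta)>\ell^2$. The $\omega_j$ are nondecreasing, so $W(\gamma-\mathbf 1_j)\ge W(\beta)$ whenever $\gamma_j>0$. With $S=1+\ell^2$, it follows that
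$$\sum_{j:\gamma_j>0}\gamma_j\bar\omega_j\min\big(W(\gamma-\mathbf 1_j),S\big)\ge\bar W(\beta)\min(W(\beta),S)\ge\ell^2.\tag{7}$$
When $W(\beta)>S$, the last step uses $\bar W(\beta)\ge\min(1,W(\beta))=1$.

Multiply (7) by $\widehat U(\gamma)^2$ and sum. Apply (6), then Lemma B.1, and then Lemma B.2 to each $\partial_jf$:
$$\begin{aligned}\ell^2\mathcal T_2&\le\sum_{j\le J}\bar\omega_j\sum_\beta\min(W(\beta),S)\,\widehat{D_jU}(\beta)^2\\&\le C(\theta+S\eta)\sum_{j\le J}\bar\omega_j\lambda_j+CS\eta^2.\end{aligned}$$
Now $\bar\omega_j\lambda_j=\min(\lambda_j,\theta)$. These numbers sum to at most $1$. They also sum to at most $\theta\ell/\log2$, by (2) and the inequality $\min(1,x)\le\log(1+x)/\log2$. Thus $\ell^2\mathcal T_2\le C(\theta^2\ell+S\eta)$. Finally, $S\le C\ell^2$ because $B\ge2$. $\square$

### B.2 Variance of the Weighted Average

**Lemma B.4.** *We have $|\Lambda|\le5B^{3/4}$.*

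*Proof.* For $t\ge1$, put $x_j=\omega_j/t+t\bar\omega_j$. We claim $e^{x_j}-1\ge\omega_j$. If $\omega_j\le1$, this follows from $x_j\ge\omega_j$. Otherwise it follows from $x_j^2/2\ge2\omega_j$. Therefore
$$\sum_{\beta\in\mathbb N_0^J}e^{-W(\beta)/t-t\bar W(\beta)}=\prod_{j\le J}\Big(1+\frac1{e^{x_j}-1}\Big)\le\prod_{j\le J}(1+\lambda_j/\theta)\le e^\ell.$$
So at most $e^{4\ell}$ indices, including zero, satisfy $W/t+t\bar W\le3\ell$.

A nonzero index with $W\bar W\le\ell^2$ satisfies this inequality for $t=\lceil(W/\bar W)^{1/2}\rceil$. Either $W=\bar W$ or $\bar W\ge1$, and in both cases $t\le\lceil\ell\rceil\le e^\ell$. Hence
$$|\Gamma|\le e^{5\ell}+(J+1)^2\le5e^{5\ell},\qquad |\Lambda|\le J|\Gamma|\le5e^{6\ell}.\qquad\square$$

**Lemma B.5.** *Let $f(0)=0$, $[\nabla f]\le1$ and $U=f(Z_n)$. The average $\mathcal A=B^{-1}\sum_bw_bU(\mathbf A^b)$ satisfies*
$$\mathbb E\mathcal A=\mathbb EU,\qquad \operatorname{Var}\mathcal A\le\frac CB\big(\mathcal T(U)+B^{-1/8}\big).$$

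*Proof.* Let $V=U\,\mathbb 1\{\|Z_n\|\le\log B\}$. Since $|f(z)|\le(1+\|z\|)^3$, (F1) and Cauchy–Schwarz give
$$\|V\|_\infty\le(1+\log B)^3,\qquad \mathbb E(U-V)^2\le CB^{-1/2}.$$
Let $\Pi$ be the orthogonal projection onto the span of $\{\psi_\gamma:\gamma\in\Lambda\}$, and put $H(x,y)=V(x)K(x,y)-\Pi V(y)$. Then
$$\mathcal A=\frac1B\sum_b(U-\Pi V)(\mathbf A^b)-\frac1{B(B-1)}\sum_{b\ne b'}H(\mathbf A^b,\mathbf A^{b'}).$$
Every $\psi_\gamma$ with $\gamma\in\Lambda$ is centred. Hence $\Pi V$ is centred and $H$ integrates to zero in each argument. This proves unbiasedness. It also shows that the two sums are uncorrelated, as are terms of the second sum with different unordered pairs $\{b,b'\}$. Consequently,
$$\operatorname{Var}\mathcal A\le\frac{\operatorname{Var}(U-\Pi V)}B+\frac{2\,\mathbb EH^2}{B(B-1)}.$$
The first numerator is at most $2\mathcal T(U)+2\mathbb E(U-V)^2$. For the second, Lemma B.4 gives
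$$\mathbb EH^2\le\|V\|_\infty^2\,\mathbb EK^2=\|V\|_\infty^2|\Lambda|\le CB^{7/8}.\qquad\square$$

### B.3 Improvement when Simulating the Mean and the Variance

We now return to the original scale.

*Proof of Theorem 2.3.* Define
$$f(z)=\frac n{L\tau}\Big(h\big(\hat\mu+\sqrt{\tau/n}\,z\big)-h(\hat\mu)-\sqrt{\tau/n}\,\langle g,z\rangle\Big).$$
Then $f(0)=0$, $\nabla f(0)=0$, and $\nabla f$ is $1$-Lipschitz. Thus $[\nabla f]\le1$. Moreover,
$$R^b=\frac{L\tau}n f\big(Z(\mathbf A^b)/\sqrt\tau\big).$$
Proposition B.3 and Lemma B.5 give unbiasedness and the bound with $\rho$.

Under a Lipschitz Hessian, let $P(z)=\langle\nabla^2h(\hat\mu)z,z\rangle/(2L)$. Then $[\nabla P]\le1$ and
$$|f(z)-P(z)|\le\frac{L_2\sqrt\tau}{6L\sqrt n}\|z\|^3.\tag{8}$$
Evaluating both functions at $Z/\sqrt\tau$, we have $\mathcal T(f)\le2\mathcal T(P)+2\mathbb E(f-P)^2$. The second part of Proposition B.3 gives the bound with $\rho'$. $\square$

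*Proof of Corollary 2.4.* Put $\kappa_{it}=k_i(X_{i,t},X_{i,t})$. Then $\tau\le n^{-1}\sum_{i,t}\kappa_{it}=O_p(1)$. By Jensen's inequality, monotonicity of sequence norms and Markov's inequality,
$$\tau\eta\le\frac{C\sqrt m}n\Big(\sum_{i,t}\kappa_{it}^2\Big)^{1/2}\le\frac{C\sqrt m}n\Big(\sum_{i,t}\kappa_{it}^{1+\varepsilon}\Big)^{1/(1+\varepsilon)}=O_p\big(n^{-\varepsilon/(1+\varepsilon)}\big).$$
Case 1 now follows from (3), and case 4 from the definition of $\rho'$. In case 3, equation (2) gives $\theta\le\tau/(B^{1/(8D)}-1)$, which suffices.

For case 2, let $\Sigma_0$ be the population covariance operator, with orthonormal eigenbasis $(v_j^0)$ and eigenvalues $\lambda_j^0$. Averaging over the data gives $\mathbb E\Sigma=(1-1/n)\Sigma_0$. Using concavity of the logarithm twice, for every $t>0$,
$$\mathbb E\operatorname{tr}\log(I+\Sigma/t)\le\sum_j\mathbb E\log\big(1+\langle\Sigma v_j^0,v_j^0\rangle/t\big)\le\sum_j\log(1+\lambda_j^0/t)=O(t^{-1/a}).$$
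By (2) and Markov's inequality, $\mathbb P(\theta>t)=O(t^{-1/a}/\ell)$. Hence $\theta=O_p(\ell^{-a})$, which proves case 2. $\square$

*Proof of Theorem 3.1.* If $g=0$, the cross term vanishes. Otherwise put $f_1(z)=\langle g/\|g\|,z\rangle f(z)$, with $f$ as above. Then $f_1(0)=0$, $[\nabla f_1]\le3$, and
$$\mathcal I^bR^b=L\|g\|(\tau/n)^{3/2}f_1\big(Z(\mathbf A^b)/\sqrt\tau\big).$$
Apply Proposition B.3 and Lemma B.5 to $f_1/3$. The weighted cross term is unbiased and has variance at most $CL^2\|g\|^2\tau\rho/(n^3B)$. Under a Lipschitz Hessian, use (8) to compare $f_1$ with the cubic $\langle g/\|g\|,z\rangle P(z)$. This replaces $\rho$ by $\rho'$.

The sample variance of the $R^b$ is unbiased and has variance at most
$$C\,\mathbb E(R^1)^4/B\le CL^4\tau^4/(n^4B).$$
Together with (4), this proves the finite-sample claims. The asymptotic claim follows from the preceding proof, since $n^{-1}=O(\delta_n)$ in all four cases. $\square$

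### B.4 Overlapping Bumps

**Lemma B.6.** *There are absolute constants $K_0,C_0,c>0$ with the following property. Let $d\ge K_0\log B$, and let $Y$ be a finitely supported random vector in $\mathbb R^d$ with*
$$\mathcal W_2\big(Y,N(0,I_d)\big)\le\frac1{100\sqrt d}.$$
*Then there exist a number $M$ and nonnegative $C^1$ functions $b_1,\dots,b_N$ such that:*

- **(a)** *their closed supports lie in $\{y_1\ge1\}$, and no point belongs to more than $M$ of them;*
- **(b)** *for every $\sigma\in[-1,1]^N$, the function $f_\sigma=\sum_j\sigma_jb_j$ is bounded by $C_0$ and has a $C_0$-Lipschitz gradient;*
- **(c)** *every index set $\mathcal S$ with $|\mathcal S|\le MB$ satisfies $\sum_{j\notin\mathcal S}(\mathbb Eb_j(Y))^2\ge c/(Bd)$.*

*Proof.* Set $N=C_2Bd$. The absolute integer $C_2$ is chosen in Step 5, and $K_0$ is then taken sufficiently large. The constants in Steps 1–4 depend on neither choice.

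**Step 1: random caps.** Let $u_1,\dots,u_N$ be independent uniform unit vectors, and put $t_j(y)=d\langle u_j,y\rangle/\|y\|$. Let $P_{y^\perp}$ be the projection onto $y^\perp$. For $\|y\|\ge\sqrt d/2$, differentiation gives
$$\nabla t_j(y)=\frac d{\|y\|}P_{y^\perp}u_j,\qquad \|\nabla t_j\|\le2\sqrt d,\qquad \|\nabla^2t_j\|_{\rm op}\le\frac{6d}{\|y\|^2}\le24.\tag{9}$$

For fixed $y\neq0$, the variable $t_j(y)$ has density proportional to $(1-t^2/d^2)^{(d-3)/2}$. Let $Q(t)=\mathbb P(t_j(y)\ge t)$. The logarithmic derivative of the density is at least $-1$ on $(-d,0.6d]$. Integrating the density over $[t,t+1]$ therefore shows that $-(\log Q)'(t)\le e<3$ for $t\le d/2+1$, provided $d\ge20$.

By (F3), $Q(d/2)\le e^{-d/8}\le d/N$ when $K_0$ is large. Choose $r\in[0,d/2]$ with $Q(r)=d/N$. Then
$$Q(r-x)\le e^{3x}d/N\quad(x\ge0),\qquad Q(r+1)\ge e^{-3}d/N.\tag{10}$$

**Step 2: good points.** Let $\mathcal D=\{y:y_1\ge2,\ \|y\|\ge\sqrt d/2+1\}$. For $y\in\mathcal D$, define
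$$s_j=(r-t_j(y))_+,\qquad \Psi_y(w)=\sum_j\big(\langle\nabla t_j(y),w\rangle^2-160s_j\big)_+.$$
Call $y$ *good* if
$$\#\{j:s_j\le200\}\le10e^{600}d,\qquad \#\{j:t_j(y)\ge r+1\}\ge\tfrac12e^{-3}d,\qquad \sup_{\|w\|\le1}\Psi_y(w)\le800d.$$
We claim that each fixed $y\in\mathcal D$ is good with probability at least $1/2$. By (10) and the inequalities of Markov and Chebyshev, each of the first two conditions fails with probability at most $1/10$ for large $d$.

For the third, fix $\|w\|\le2$. Given $t_j(y)$, the vector $\nabla t_j(y)$ is uniform on a sphere in $y^\perp$ of radius at most $2\sqrt d$. By (F3), the $j$-th summand $\zeta_j$ of $\Psi_y(w)$ satisfies
$$\mathbb P(\zeta_j>x\mid t_j(y))\le2e^{-4s_j-x/40}\qquad(x\ge0).$$
By (10),
$$\mathbb Ee^{-4s_j}=\int_0^\infty4e^{-4x}Q(r-x)\,dx\le4d/N.$$
Integrating the tail bound gives $\mathbb Ee^{\zeta_j/80}\le1+8d/N$. By independence, $\mathbb P(\Psi_y(w)>800d)\le e^{-2d}$.

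Take a $1/2$-net of the unit sphere with at most $5^d$ points and dilate it by two. Its convex hull contains the unit ball. Since $\Psi_y$ is convex, the third condition fails with probability at most $5^de^{-2d}\le1/10$. This proves the claim.

**Step 3: a neighbourhood of a good point.** Let $y$ be good, let $\|v\|\le1$, and put $\mathcal J=\{j:t_j(y+v)\ge r\}$. For $j\in\mathcal J$, (9) gives $s_j\le|\langle\nabla t_j(y),v\rangle|+12$. If also $s_j>200$, then
$$\langle\nabla t_j(y),v\rangle^2-160s_j\ge s_j^2-184s_j\ge s_j.$$
Such $s_j$ therefore sum to at most $\Psi_y(v)\le800d$. With the first condition for goodness, this yields
$$|\mathcal J|\le C_1d,\qquad \sum_{j\in\mathcal J}s_j\le Cd,\tag{11}$$
for an absolute constant $C_1$. Hence, for every unit vector $w$,
$$\sum_{j\in\mathcal J}\langle\nabla t_j(y+v),w\rangle^2\le2\Big(\Psi_y(w)+160\sum_{j\in\mathcal J}s_j\Big)+2\cdot24^2|\mathcal J|\le Cd.\tag{12}$$

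**Step 4: the functions.** Couple $Y$ with $Y'\sim N(0,I_d)$, independently of the $u_j$, so that $\mathbb E\|Y-Y'\|^2\le10^{-4}/d$. Consider
$$\mathcal E=\{\|Y-Y'\|\le d^{-1/2},\ Y_1'\ge3,\ \|Y'\|\ge\sqrt d/2+2\}.$$
Since $\mathbb P(Y_1'\ge3)>0.0013$, we have $\mathbb P(\mathcal E)\ge10^{-3}$ for large $d$. On $\mathcal E$, the point $Y$ lies in $\mathcal D$. By Step 2 and Fubini's theorem, we can fix the $u_j$ so that
$$\mathcal E'=\mathcal E\cap\{Y\text{ is good}\}\quad\text{satisfies}\quad\mathbb P(\mathcal E')\ge1/2000.$$

Let $\mathcal G$ be the set of good points. Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Apply (F2) to $(1-\operatorname{dist}(\cdot,\mathcal G))_+$ with $\delta=1/4$, obtaining $\tilde u$, and set $\chi=\varphi(4\tilde u-2)$. Then $\chi=1$ on $\mathcal G$, its support lies within distance $3/4$ of $\mathcal G$, and $\nabla\chi$ is bounded by $C$ and $C$-Lipschitz. Define
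$$b_j=d^{-1}\chi\,\varphi(t_j-r),\qquad M=C_1d,$$
with $b_j=0$ off the support of $\chi$. Property (a) follows from (11) and the definition of $\mathcal D$.

For (b), write $f_\sigma=\chi H_\sigma$, where $H_\sigma=d^{-1}\sum_j\sigma_j\varphi(t_j-r)$. On the open unit neighbourhood of $\mathcal G$, (9), (11) and (12) give $|H_\sigma|\le C$. For unit $w$, they also give
$$|\langle\nabla H_\sigma,w\rangle|\le\frac Cd\sum_{j\in\mathcal J}|\langle\nabla t_j,w\rangle|\le C,\qquad |\langle\nabla^2H_\sigma w,w\rangle|\le\frac Cd\sum_{j\in\mathcal J}\big(\langle\nabla t_j,w\rangle^2+24\big)\le C.$$
By the product rule, $\nabla f_\sigma$ is locally $C$-Lipschitz at every point of $\mathbb R^d$. It is therefore globally $C$-Lipschitz.

**Step 5: the masses.** Put $\nu_j=\mathbb E[b_j(Y)\mathbb 1_{\mathcal E'}]\le\mathbb Eb_j(Y)$. The second condition for goodness gives
$$\sum_j\nu_j\ge c_1:=e^{-3}/4000.$$
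On $\mathcal E$, (9) gives $|t_j(Y)-t_j(Y')|\le2$. Rotation invariance of $Y'$ and (10) then give
$$\nu_j\le d^{-1}Q(r-2)\le e^6/N.$$
Choose $C_2\ge2C_1e^6/c_1$. If $|\mathcal S|\le MB$, then $\sum_{j\in\mathcal S}\nu_j\le c_1/2$. By Cauchy–Schwarz, $\sum_{j\notin\mathcal S}\nu_j^2\ge c_1^2/(4N)$. This proves (c). $\square$

### B.5 Proof of the Lower Bounds

*Proof of Theorem 4.1.* Define $Tz=(\langle z,v_j\rangle/\sqrt{\lambda_j})_{j\le d}$, so that $\|T\|=\lambda_d^{-1/2}$. By (F4) and (5), Lemma B.6 applies to $Y=TZ(\mathbf A)$. Put $\kappa=L\lambda_d/(4C_0n)$ and
$$h_\sigma(x)=G\langle v_1,x-\hat\mu\rangle+\kappa f_\sigma\big(\sqrt n\,T(x-\hat\mu)\big),\qquad\sigma\in\{-1,1\}^N.$$
By (a) and (b), each $h_\sigma$ belongs to $\mathcal C(L,G)$, and all have the same germ at $\hat\mu$. Under $h_\sigma$, the replication $\hat\phi^b$ has the law of $G\sqrt{\lambda_1/n}\,Y_1+\kappa f_\sigma(Y)$.

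Draw $\sigma$ uniformly and condition on the internal randomness of the procedure. At a query $x$, reveal the sign of every bump whose support contains $\sqrt nT(x-\hat\mu)$. These signs determine the requested germ. At the end, the set $\mathcal S$ of revealed indices has size at most $MB$. Whether a given transcript occurs depends only on the signs it reveals. Conditionally on it, the other signs are therefore still independent and uniform.

The conditional mean squared error of any output is at least the conditional variance of its target. For the bootstrap mean, (c) bounds this variance from below:
$$\kappa^2\sum_{j\notin\mathcal S}(\mathbb Eb_j(Y))^2\ge\frac{c\kappa^2}{Bd}.$$
The worst-case error is at least the average error over $\sigma$, so the first bound follows.

The bootstrap variance is a polynomial of degree at most two in the unrevealed signs. Its linear coefficient at $\sigma_j$ is
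$$2\kappa G\sqrt{\lambda_1/n}\;\mathbb E[Y_1b_j(Y)]+2\kappa^2\operatorname{Cov}\Big(b_j(Y),\sum_{i\in\mathcal S}\sigma_ib_i(Y)\Big).$$
By (a), (b) and the hypothesis $L\lambda_d\le G\sqrt{n\lambda_1}$, this is at least
$$2\kappa\big(G\sqrt{\lambda_1/n}-2C_0\kappa\big)\,\mathbb Eb_j(Y)\ge\kappa G\sqrt{\lambda_1/n}\;\mathbb Eb_j(Y).$$
The variance of a function of independent signs is at least the sum of its squared linear coefficients. By (c), it is at least $c\kappa^2G^2\lambda_1/(nBd)$. This gives the second bound. $\square$

*Proof of Corollary 4.2.* For part 1, $k(x,x)\le1$ gives $\tau\le1$, $\Delta\le2$ and $\tau^2\eta\le2n^{-1/2}\le2\log^{-3}B$. The upper bounds follow from (3) and Theorems 2.3 and 3.1.

For the lower bounds, take $k(x,y)=\mathbb 1\{x=y\}$ on $d+2$ points, where $d=\lceil K_0\log B\rceil$. For large $n$, choose data in which two points have frequency at least $1/4$ and all points have frequency at least $1/(4d)$. If $\pi$ is the frequency vector, then $\Sigma=\operatorname{diag}(\pi)-\pi\pi^\top$. Eigenvalue interlacing gives $\lambda_1\ge1/4$ and $\lambda_d\ge1/(4d)$. Since $d=O(n^{1/6})$, both hypotheses of Theorem 4.1 hold for large $n$, and the lower bounds follow.

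For part 2, the upper bounds are case 2 of Corollary 2.4 and Theorem 3.1. For a bounded kernel, $\Sigma-\Sigma_0$ has Hilbert–Schmidt norm $O_p(n^{-1/2})$, by the variance formula for averages in a Hilbert space. Weyl's inequality then gives $\lambda_1\asymp1$ and $\lambda_d\asymp\log^{-a}n$ with probability tending to one. On that event Theorem 4.1 applies for large $n$ and gives the matching lower bounds. $\square$
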